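\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Steady State of the Extended Infinite Horizon MPC Can Be a Nowhere Differentiable Function of the Set-Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\footnotesize
When the static gain $D_0$ of a plant has a kernel, many steady inputs produce the same output. We ask how the one chosen by Odloak's extended infinite horizon Model Predictive Control (MPC) depends on the set-point. The plant is stable, perfectly modelled and initially at rest, the set-point is reachable, and the constraints are compact rectangles, with the zero move strictly inside the rate limits. For every positive definite slack weight, the input converges exponentially and its limit is a H\"older function of the set-point, although no exponent works for all plants. If the input horizon is $m=1$, or if $\dim\ker D_0\le1$, this function is locally piecewise affine on an open dense set. Both thresholds are sharp. For every $m\ge2$ we construct a plant with three inputs and $\dim\ker D_0=2$ whose limit input is nowhere differentiable on an interval of set-points, for all slack weights $\beta I$ with $\beta\ge1$. For a prescribed $\beta$, the plant can be chosen so that the limit is given by an exact formula involving the Takagi function. The plants are specially constructed, and we make no claim about typical ones.
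\end{abstract}

\section{Introduction}

An infinite prediction horizon is a classical way to make Model Predictive Control (MPC) stable (Rawlings and Muske, 1993). Odloak (2004) combined it with an incremental model and a penalized slack on the terminal condition. The resulting controller is always feasible and needs no steady-state input as a target, since only outputs and input moves are penalized. Its original analysis concerned a regular gain matrix $D_0$ and the input horizon $m=1$. Alvarez, de Bernardini and Gallesco (2024) removed both restrictions. For a suitable slack weight, they proved that the optimal cost tends to zero and that the input approaches the affine space $\{u:D_0u=r\}$, where $r$ is the set-point.

If $D_0$ has a kernel, the cost does not distinguish between the steady states in this space. The controller must choose one, and the choice is made by the transient. This paper studies the resulting map $r\mapsto u_\infty(r)$.

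The slack plays the same role as the artificial reference in MPC for tracking (Limon et al., 2008), for which exponential stability is known when the optimal steady state is unique (K\"ohler et al., 2020). Without uniqueness, the survey of Krupa et al. (2024) records convergence to the set of optimal steady states. Uniqueness can also be enforced by an input target (Gonz\'alez and Odloak, 2009). We know of no study of the regularity of $u_\infty$. The control law is piecewise affine (Bemporad et al., 2002), so one might expect the same of $u_\infty$.

We show that $u_\infty$ is H\"older continuous, and that this expectation is correct on an open dense set if $m=1$ or $\dim\ker D_0\le1$. It can fail on a whole interval when $m\ge2$ and $\dim\ker D_0=2$. The closed loop can then iterate any continuous piecewise affine interval map while it converges, and store a discounted sum of the orbit in one actuator. Thus nowhere differentiability requires both extensions treated by Alvarez et al. at once.

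The closest constructions are those of Hempel et al. (2015), who represent piecewise affine dynamics by parametric programs, and of L\"ofberg (2026), who embeds such dynamics in horizon-one MPC to prove that stability is undecidable. L\"ofberg's controllers have no stabilizing ingredients. Here the cost is the exact infinite horizon cost and every trajectory converges, so the difficulty is to make nearby trajectories separate. The gap between stability and continuous dependence is familiar in absolute stability theory (Fromion and Safonov, 2004). We produce separation by using a saturating actuator to sample and hold the overshoot of a filter built from Fej\'er's polynomials (Zygmund, 1959, Chapter VIII). The description of the function of Takagi (1903) as an orbit sum of the tent map is taken from Yamaguti and Hata (1983).

Section 2 defines the controller and contains the positive results. Section 3 contains the constructions. A realization lemma is proved in the Appendix.

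\section{The steady-state map}
\subsection{Formulation and results}

We write $\Delta g(k)=g(k)-g(k-1)$ for any sequence $g$. In real coordinates, the model is
\begin{gather*}
x_s(k)=x_s(k-1)+D_0\Delta u(k),\qquad x_d(k)=Fx_d(k-1)+D_d\Delta u(k),\\
y(k)=x_s(k)+\Psi x_d(k),
\end{gather*}
with $u\in\R^{n_u}$, $x_d\in\R^{n_d}$ and $x_s,y\in\R^{n_y}$. These signals vanish for $k\le0$, so $x_s=D_0u$.

At time $k\ge1$, a \emph{plan} $\Delta u_k$ consists of moves $\Delta u(j|k)$ for the times $k+j$, $0\le j<m$. Later moves are taken to be zero. Let $u(j|k)$ and $x_d(j|k)$ be the predictions, and let $w=u(m-1|k)$. The terminal constraint of Odloak (2004) says that the slack is $\delta=D_0w-r$. After eliminating it, the cost is
\begin{equation}\label{cost}
V_k=\sum_{j=0}^\infty\big\|D_0(u(j|k)-w)+\Psi x_d(j|k)\big\|_Q^2+\sum_{j=0}^{m-1}\|\Delta u(j|k)\|_R^2+\|D_0w-r\|_S^2 .
\end{equation}
The controller minimizes $V_k$ subject to $u(j|k)\in\U$ and $\Delta u(j|k)\in\Delta\U$, and applies the first move. Optimal quantities carry a star.

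\begin{assump}\label{A}
The spectral radius of $F$ is less than $1$, and $Q,R,S$ are positive definite. The sets $\U$ and $\Delta\U$ are compact rectangles with nonempty interior, $0\in\U$ and $0\in\operatorname{int}\Delta\U$.
\end{assump}

The set-point is constant and belongs to the reachable set $\mathcal R=D_0\U$. A \emph{piecewise affine} map is always continuous, with finitely many polyhedral pieces.

\begin{thm}[Convergence and continuity]\label{T1}
Under Assumption \ref{A}, there are constants $C>0$ and $\mu,\alpha\in(0,1)$, depending on the plant and the controller, and a map $u_\infty:\mathcal R\to\U$ with $D_0u_\infty(r)=r$, such that for all $r,r'\in\mathcal R$ and $k\ge1$,
\[
\|u(k)-u_\infty(r)\|+\sqrt{V_k^*}\le C\mu^k\|r\|,\qquad
\|u_\infty(r)-u_\infty(r')\|\le C\|r-r'\|^\alpha .
\]
\end{thm}

\begin{thm}[Regularity]\label{T2}
Under Assumption \ref{A}, suppose that $m=1$ or $\dim\ker D_0\le1$. Then $u_\infty$ agrees with a piecewise affine map near each point of a relatively open dense subset of $\mathcal R$.
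\end{thm}

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

Assumption \ref{A} is in force, and $C$ denotes constants independent of $k$ and $r$. The first lemma refines the cost decrease of Odloak (2004).

\begin{lem}\label{L1}
We have $\|\Delta u(k)\|_R^2\le V_k^*-V_{k+1}^*$ and $\|\Delta u_k^*\|^2\le C(V_k^*-V_{k+m}^*)$.
\end{lem}

\begin{proof}
The shifted plan $(\Delta u^*(j+1|k))_{0\le j<m}$ is feasible at time $k+1$. It has the same $w$, so its cost is at most $V_k^*-\|\Delta u(k)\|_R^2$. By strong convexity, the cost of a feasible plan exceeds the minimum by at least its squared $R$-distance to the minimizer. Hence
\[
V_k^*-V_{k+1}^*\ge\|\Delta u(k)\|_R^2+\sum_{j=0}^{m-1}\|\Delta u^*(j|k+1)-\Delta u^*(j+1|k)\|_R^2 .
\]
The second claim follows by applying this at times $k,\dots,k+m-1$ to the terms of
\[
\Delta u^*(j|k)=\Delta u(k+j)+\sum_{i=0}^{j-1}\big[\Delta u^*(j-i|k+i)-\Delta u^*(j-i-1|k+i+1)\big].\qedhere
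\]
\end{proof}

The next proof moves the terminal input slightly towards the target, as in Limon et al. (2008) and Alvarez et al. (2024).

\begin{lem}\label{L2}
We have $V_k^*\le C\big(\|x_d(k-1)\|^2+\|\Delta u_k^*\|^2\big)$.
\end{lem}

\begin{proof}
Put $a=\|x_d(k-1)\|+\|\Delta u_k^*\|$. The two sums in (\ref{cost}) are quadratic forms in $(x_d(k-1),\Delta u_k)$, so it suffices to prove $\|\delta^*\|\le Ca$. If $\Delta u^*(m-1|k)$ lies on the boundary of $\Delta\U$, then $a$ is bounded away from zero, while $\|\delta^*\|\le\operatorname{diam}\mathcal R$.

Otherwise we use the bound of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the constraint violation, and the constant does not depend on the right-hand sides. It gives $\bar u\in\U$ with $D_0\bar u=r$ and $\|\bar u-w^*\|\le C\|\delta^*\|$. Adding $t(\bar u-w^*)$ to the last move is feasible for small $t>0$ and changes the slack to $(1-t)\delta^*$. Differentiating the cost at $t=0$ gives $0\le Ca\|\delta^*\|-2\|\delta^*\|_S^2$.
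\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $P$ be a small positive multiple of $\sum_{j\ge0}(F^j)^TF^j$. Then, for some $c>0$ and all $x,v$,
\[
\|Fx+D_dv\|_P^2\le\|x\|_P^2-c\|x\|^2+\tfrac12\|v\|_R^2 .
\]
By Lemma \ref{L1}, $E_k=V_k^*+\|x_d(k-1)\|_P^2$ satisfies
\[
E_k-E_{k+1}\ge\tfrac12(V_k^*-V_{k+1}^*)+c\|x_d(k-1)\|^2\ge0 .
\]
Lemmas \ref{L1} and \ref{L2} now give $E_k\le C(E_k-E_{k+m})$. The zero plan shows that $E_1\le\|r\|_S^2$. Hence $E_k\le C\mu^{2k}\|r\|^2$ for some $\mu\in(0,1)$. All moves and slacks therefore decay geometrically, which proves the first estimate and $D_0u_\infty(r)=r$.

The minimizer of a strictly convex quadratic program whose linear term and right-hand sides are affine in a parameter is piecewise affine on the set of feasible parameters (Bemporad et al., 2002). Thus $\zeta(k)=(u(k),x_d(k),r)$ is a piecewise affine function of $\zeta(k-1)\in\U\times\R^{n_d}\times\mathcal R$, with some Lipschitz constant $\Lambda>1$. For every $k\ge0$,
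\[
\|u_\infty(r)-u_\infty(r')\|\le C\mu^k+\Lambda^k\|r-r'\| .
\]
Choosing $k$ with $(\mu/\Lambda)^k$ comparable to $\|r-r'\|$ gives the second estimate, with $\alpha=\log(1/\mu)/\log(\Lambda/\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\mathcal F(r)$ be the smallest face of $\U$ containing $u_\infty(r)$. By continuity, $\mathcal F(r')\supset\mathcal F(r)$ for $r'$ near $r$. Any nonempty relatively open subset of $\mathcal R$ contains an open ball of $\operatorname{Im}D_0$. Around a point of this ball where $\dim\mathcal F(r)$ is largest, there is a closed ball $O$ on which the face is a constant $\mathcal F$. Let $\mathcal E$ be the linear space parallel to $\mathcal F$.

By Theorem \ref{T1}, there is $k_1$ such that, for all $r\in O$ and $k>k_1$, the optimal plan meets no rate limit and meets only those bounds of $\U$ that are active on all of $\mathcal F$. Since $\zeta(k_1)$ is piecewise affine in $r$, it suffices to show that, for $r\in O$, $u_\infty(r)$ is a fixed affine function of $\zeta(k_1)$.

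Suppose that $\dim\ker D_0\le1$. If $\mathcal E\cap\ker D_0=\{0\}$, the conditions $u_\infty\in\mathcal F$ and $D_0u_\infty=r$ determine $u_\infty$ as an affine function of $r$. Otherwise $\mathcal E\supset\ker D_0$. Also $D_0\mathcal E=\operatorname{Im}D_0$, because $O\subset D_0\mathcal F$. Hence $\mathcal F=\U$, no constraint is active after $k_1$, and $\zeta(k_1+j)=\mathcal A^j\zeta(k_1)$ for a fixed matrix $\mathcal A$. The map $\zeta\mapsto\lim_j\mathcal A^j\zeta$ is linear on the subspace where it exists, which settles this case.

Suppose that $m=1$, and put $G=\sum_{j\ge0}(\Psi F^j)^TQ\Psi F^j$. The cost is $\|x_d(k)\|_G^2+\|\Delta u(k)\|_R^2+\|\delta\|_S^2$. For $k>k_1$, small variations of the move along $N=\mathcal E\cap\ker D_0$ are feasible and preserve $\delta$. Therefore $R\Delta u(k)+D_d^TGx_d(k)\perp N$. Summing over $k>k_1$ gives
\begin{equation}\label{cons}
M\big(u_\infty-u(k_1)\big)+D_d^TG(I-F)^{-1}Fx_d(k_1)\perp N,
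\end{equation}
where $M=R+D_d^TG(I-F)^{-1}D_d$. With $x=(I-F)^{-1}D_dv$ we have
\[
v^TMv=\|v\|_R^2+\|x\|_G^2-\langle Fx,x\rangle_G\ge\|v\|_R^2,
\]
since $\|Fx\|_G\le\|x\|_G$. Consider the linear system formed by (\ref{cons}), $u_\infty\in\operatorname{aff}\mathcal F$ and $D_0u_\infty=r$. Two solutions differ by some $v\in N$ with $v^TMv=0$, so the solution is unique. A left inverse of the matrix of this system expresses it affinely in $\zeta(k_1)$.
\end{proof}

\section{Irregular steady-state maps}
\subsection{Formulation and results}

From now on $n_u\in\{2,3\}$, $n_y=n_u+1$, and
\[
D_0u=(u_1,0,\dots,0)^T,\qquad Q=I,\qquad R=\rho I,\qquad S=\beta I .
\]
For this gain, $\beta I$ is exactly the slack weight $\beta\hat S$ of Alvarez et al. (2024). A \emph{design} is a choice of $F,D_d,\Psi,\rho,\U,\Delta\U$ satisfying Assumption \ref{A}, with $0\in\operatorname{int}\U$ and with $[-3,3]$ as the first side of $\U$. We identify the set-point $(r,0,\dots,0)^T$ with $r\in[-3,3]$. A function $g$ is \emph{$\alpha$-H\"older at $r_0$} if $|g(r)-g(r_0)|=O(|r-r_0|^\alpha)$ as $r\to r_0$.

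\begin{thm}[Orbit sums]\label{T3}
Let $m\ge2$, $\beta\ge1$ and $\lambda\in(0,1)$, and let $T:[0,1]\to[0,1]$ be piecewise affine. There are a design with three inputs and an affine function $\ell$ such that
\[
u_{\infty,3}(r)=\ell(r)-\frac{m-1}{(m+1)^2}\,r\sum_{n=1}^\infty\lambda^n\,T^n\Big(\frac2r-1\Big),\qquad1\le r\le2,
\]
where $T^n$ is the $n$-th iterate of $T$.
\end{thm}

For $T(x)=1-|2x-1|$ and $\lambda=1/2$, the series is the Takagi function $\sum_{n\ge0}2^{-n}\dist(2^n\theta,\mathbb Z)$ at $\theta=2/r-1$. The design in Theorem \ref{T3} depends on $\beta$. The next one does not, so a large slack weight is no remedy.

\begin{thm}[Nowhere differentiability]\label{T4}
Let $m\ge2$ and $\alpha\in(0,1]$. There is a design with three inputs such that, for every $\beta\ge1$, the function $u_{\infty,3}$ is $\alpha$-H\"older at no point of $[1,2]$. In particular, it is differentiable at no point of $[1,2]$.
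\end{thm}

Here $\dim\ker D_0=2$, so both thresholds in Theorem \ref{T2} are sharp. The exceptional set in that theorem cannot be removed either.

\begin{thm}[No universal exponent]\label{T5}
Let $m\ge1$, $\beta\ge1$ and $\alpha\in(0,1]$. There is a design with two inputs for which $u_{\infty,2}$ is not $\alpha$-H\"older at $r=2$.
\end{thm}

The designs have high order, and all their outputs except the first have zero static gain. We do not know whether nowhere differentiability occurs for an open set of plants.

\subsection{Proofs of Theorems \ref{T3}, \ref{T4} and \ref{T5}}

The first input will track the set-point and excite a decaying periodic signal. This signal drives the second input against its lower bound at prescribed times, and each contact performs one step of a computation. The third input records the results. Throughout, either $n_u=3$ and $m\ge2$, or $n_u=2$ and we set $u_3=0$.

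A \emph{filter} is a real sequence $p$, zero at negative indices, such that $\hat p(z)=\sum_jp_jz^j$ is rational with no pole in $|z|\le1$. Convolution is denoted by $*$. In the problem solved at time $k$, $u(t)$ means the past input for $t<k$ and the planned input for $t\ge k$. The following lemma is proved in the Appendix.

\begin{lem}\label{L3}
Let $\kappa>0$, and let $p,q$ be filters vanishing at indices less than $2m$, with $|\hat q|\le1/3$ on $|z|=1$. Put $B=p*u_1+q*u_2$. There are $F,D_d,\Psi$, with $F$ stable, and $\rho,\kappa'>0$ such that, for all $\beta$ and $r$, up to a term independent of the plan,
\begin{equation}\label{split}
\begin{aligned}
V_k={}&\sum_{t=k}^{k+m-1}\big[\kappa\,\Delta u_1(t)^2+(u_1(t)-w_1)^2\big]+\beta(w_1-r)^2\\
&+\kappa'\sum_{t=k}^{k+m-1}\big(\Delta u_2(t)+\Delta B(t)-\Delta u_3(t-m+1)\big)^2+\kappa'\Delta u_3(k)^2\\
&+\frac{\kappa'}2\sum_{t=k+1}^{k+m-1}\big(2\Delta u_3(t)-\Delta B(t+m-1)\big)^2 .
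\end{aligned}
\end{equation}
\end{lem}

All values of $B$ in (\ref{split}) depend only on past inputs. The three lines therefore involve disjoint sets of decision variables, and the third involves no move that is applied.

The second line leads to the following \emph{obstacle process}. Start with $Y=\theta$ and $Z=0$ at times $t\le0$, and put $\nu(t)=\Delta Y(t)-\Delta Z(t-m+1)$. Let $\mathcal T$ be a set of positive times, and let $b(t)$ be determined by the values of $Y$ up to time $t-m$. At time $k\ge1$, solve
\begin{equation}\label{obst}
\min\ \sum_{t=k}^{k+m-1}\nu(t)^2+\Delta Z(k)^2\quad\text{subject to}\quad Y(t)\ge b(t),\quad t\in\mathcal T\cap[k,k+m-1],
\end{equation}
over $\nu(k),\dots,\nu(k+m-1)$ and $\Delta Z(k)$, and apply $\nu(k)$ and $\Delta Z(k)$. If $n_u=2$, then $Z$ is held at zero. Replacing a negative variable by zero preserves feasibility, so $\nu\ge0$ and $\Delta Z\ge0$. In particular, $Y$ is non-decreasing, both in each plan and in closed loop.

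\begin{lem}\label{L4}
Let $L\ge2m+2$ be an integer. Suppose that $\mathcal T$ is a union of singletons $\{s\}$ and, if $n_u=3$, pairs $\{s-1,s\}$, for distinct positive multiples $s$ of $L$. Then $\Delta Y$ and $\Delta Z$ vanish outside the windows $[s-m,s]$. Put $d=b(s)-Y(s-m-1)$.
\begin{itemize}
\item[(i)] Over the window of a singleton, $Y$ increases by $d_+=\max(d,0)$. If $n_u=3$, then $Z$ increases by $d_+/(m+1)$.
\item[(ii)] For a pair, put $d'=b(s-1)-Y(s-m-1)$ and suppose that $0\le2d'\le d$. Over the window, $Y$ increases by $d$ and $Z$ increases by
\[
\frac d{m+1}+\frac{m-1}{(m+1)^2}\,d' .
\]
\end{itemize}
\end{lem}

\begin{proof}
A variable that occurs in no constraint is zero at the optimum. Thus $\nu(k)=0$ unless $\mathcal T$ meets $[k,k+m-1]$, and $\Delta Z(k)=0$ unless $k+m-1\in\mathcal T$. This proves the first claim. For $s-m+1<k\le s$, no new constraint appears and the new variables occur in no constraint. Hence the values of $\nu$ planned at time $s-m+1$ are the ones applied.

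In (i), that plan minimizes a sum of squares subject to the sum of the variables being at least $d$. It divides $d_+$ equally among them.

In (ii), only the constraint at $s-1$ is visible at time $s-m$. So $\nu(s-m)=\Delta Z(s-m)=a$, where $a=d'/(m+1)$. At time $k=s-m+1$ the constraints are
\[
\sum_{t=k}^{s-1}\nu(t)\ge(m-1)a,\qquad\sum_{t=k}^{s}\nu(t)+\Delta Z(k)\ge d-2a .
\]
Under the second constraint alone, all $m+1$ variables equal $a'=(d-2a)/(m+1)$. Since $d\ge2(m+1)a\ge(m+3)a$, we have $a'\ge a$, so the first constraint also holds. The increase of $Z$ is $a+a'$, which is the stated quantity.
\end{proof}

By (ii), the increase of $Z$ depends on the shape of the obstacle as well as on the total rise of $Y$. This is how a longer horizon escapes a conservation law such as (\ref{cons}).

\begin{prop}\label{P}
Fix $\lambda\in(0,1)$, an integer $\Pi\ge1$, reals $a_1,\dots,a_\Pi$, a $\Pi$-periodic real sequence $(g_i)$, $\beta_0\ge1$ and $\eta\in(0,1]$. Put $\lambda_i=\lambda^{\lfloor i/\Pi\rfloor}$. There is a design with the following property. For each $\beta\ge1$ there are an affine function $\ell$ and numbers $\eps_i,\eps_i'\in[-\eta,\eta]$, the latter all zero if $\beta=\beta_0$, such that (a) and (b) hold for every $r\in[1,2]$. Here $X_i=0$ for $i<0$, $X_0=\theta=2/r-1$, and
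\begin{equation}\label{rec}
X_i=\eps_i\lambda_i+\Big(\sum_{j=1}^\Pi a_jX_{i-j}+(g_i+\eps_i')\lambda_i\Big)_+,\qquad i\ge1 .
\end{equation}
\begin{itemize}
\item[(a)] If $|X_i|\le2\lambda_i$ for all $i\ge0$, then $u_{\infty,2}(r)=-2$ and, when $n_u=3$,
\[
u_{\infty,3}(r)=\ell(r)-\frac{m-1}{(m+1)^2}\,r\sum_{n\ge0}X_{n\Pi} .
\]
\item[(b)] If $i\ge1$ and $|X_j|\le2\lambda_j$ for $0\le j<i$, then $(u_{\infty,2}(r)+2)/r\ge X_i-15\sum_{j\ge i}\lambda_j$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: a small filter with a large step response.} For an integer $L\ge2m+2$, let
\[
H=\sum_{m<j<L-m}\frac1j,\qquad\psi=\frac1H\sum_{m<j<L-m}\frac1j\,\mathbf 1_{[-j,j)},\qquad
\phi(t)=-\sum_{j=1}^\Pi a_j\,\psi\big(t-(3j-1)L\big).
\]
The sequence $\phi$ has finite support and vanishes for $t\le L+m$. For every integer $n$ and $-1\le t\le m$,
\begin{equation}\label{flat}
\phi(nL+t)=\begin{cases}-a_j&\text{if }n=3j-1,\ 1\le j\le\Pi,\\0&\text{otherwise.}\end{cases}
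\end{equation}
At $z=\exp(\mathrm i\tau)$, the transform of $\Delta\psi$ has modulus $2H^{-1}|\sum_{m<j<L-m}j^{-1}\sin j\tau|$. The partial sums of $\sum j^{-1}\sin j\tau$ are uniformly bounded (Zygmund, 1959, Chapter II), whereas $H\to\infty$ with $L$. Fix $L$ so that $f=\Delta\phi$ satisfies $|\hat f|\le1/4$ on the unit circle, and hence on the closed unit disc.

\emph{Step 2: the obstacle.} Put
\[
t_i=3Li,\qquad\gamma=\lambda^{1/(3L\Pi)},\qquad\bar Y(t)=15\sum_{i\ge0:\ t_i+L\le t}\lambda_i .
\]
Note that $\gamma^{t_i}\le\lambda_i\le\gamma^{t_i}/\lambda$. Define
\[
\begin{aligned}
\omega(t_i)&=\bar Y(t_i)+g_i\lambda_i&&(i\ge1),\\
\omega(t_i+L)&=\bar Y(t_i)+15\lambda_i&&(i\ge0),\\
\omega(t_i+L-1)&=\bar Y(t_i)+3\lambda_i&&(i=0,\Pi,2\Pi,\dots,\text{ only if }n_u=3),
\end{aligned}
\]
and let $\mathcal T$ be the set of these times. Outside $\mathcal T$, let $\omega(t)=-1$ for $t\le2m$ and $\omega(t)=\bar Y(\infty)-M\gamma^t$ for $t>2m$, where $M>0$ is chosen in Step 3. Consider the obstacle process with
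\begin{equation}\label{b}
b=\omega+e+\phi*\Delta(Y-\bar Y),
\end{equation}
where $e$ is any sequence, independent of $\theta$, such that
\begin{equation}\label{e}
e(t)=0\quad(t\le2m),\qquad|e(t)|\le\eta'\gamma^t .
\end{equation}
The constant $\eta'\in(0,1]$ is chosen below.

We claim that $(Y-\bar Y)(t_i)=X_i$ if $|X_j|\le2\lambda_j$ for $j<i$, and that $(Y-\bar Y)(t_i+L)=e(t_i+L)$ if also $|X_i|\le2\lambda_i$. The first equality is clear for $i=0$. Suppose that both hold before $i$. The increments of $Y-\bar Y$ lie in the windows of Lemma \ref{L4}. Over the window ending at $t_j+L$, $j<i$, they sum to $e(t_j+L)-X_j$. By (\ref{flat}), only these windows contribute to the convolution in (\ref{b}) at time $t_i$, and the convolution vanishes at $t_i+L-1$ and $t_i+L$. For $i\ge1$, Lemma \ref{L4}(i) gives
\[
(Y-\bar Y)(t_i)=\max\Big\{e(t_{i-1}+L),\ g_i\lambda_i+e(t_i)+\sum_ja_j\big(X_{i-j}-e(t_{i-j}+L)\big)\Big\}.
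\]
This is (\ref{rec}) if we define
\[
\eps_i\lambda_i=e(t_{i-1}+L),\qquad\eps_i'\lambda_i=e(t_i)-e(t_{i-1}+L)-\sum_ja_je(t_{i-j}+L).
\]
Fix $\eta'$ so small that (\ref{e}) implies $|\eps_i|,|\eps_i'|\le\eta$ for all $i$. If $|X_i|\le2\lambda_i$, then at $s=t_i+L$ we have
\begin{equation}\label{dd}
d=15\lambda_i+e(s)-X_i\ge12\lambda_i,\qquad d'=3\lambda_i+e(s-1)-X_i\in[0,6\lambda_i],
\end{equation}
where $d'$ is needed only for pairs. Lemma \ref{L4} gives $Y(s)=b(s)$, which completes the induction.

\emph{Step 3: the remaining times.} Suppose that $i\ge1$ and $|X_j|\le2\lambda_j$ for $j<i$. Step 2 and monotonicity give $|Y(t)-\bar Y(\infty)|\le C\gamma^t$ for $t<t_i-m$. Consequently, for $t<t_i+m$,
\[
|(\phi*\Delta(Y-\bar Y))(t)|\le C'\gamma^t,\qquad Y(t-m)\ge Y(t-2m)\ge\bar Y(\infty)-C'\gamma^t .
\]
The constants do not depend on $M,\theta,e$ or $i$. Take $M=2C'+1$. Then $b(t)\le Y(t-m)$ for all $t<t_i+m$ outside $\mathcal T$; for $t\le2m$ this holds because $b(t)=-1$. Since plans are non-decreasing, every plan made up to time $t_i$ satisfies $Y\ge b$ on its whole horizon. Thus, up to time $t_i$, the process is unchanged if the constraint is imposed at all times.

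\emph{Step 4: the plant.} For now, impose only the constraint $u_2\ge-2$. The minimizer of the first line of (\ref{split}), measured from $r$, is linear in $r-u_1(k-1)$. Hence $u_1(k)=r(1-\sigma^k)$ for a number $\sigma$ depending only on $\kappa,\beta,m$. Projecting the planned values onto the segment between $u_1(k-1)$ and $r$ increases no term, so they lie in this segment. Moving to $r$ at once costs $\kappa(r-u_1(k-1))^2$, which therefore bounds both $(u_1(k)-w_1)^2$ and $(w_1-r)^2$. Thus
\[
0\le\sigma\le2\sqrt\kappa\qquad\text{for all }\beta\ge1 .
\]
Take $2\sqrt\kappa\le\gamma/2$, and let $\sigma_0$ be the value of $\sigma$ at $\beta_0$.

The sequence $c=1+\omega-\phi*\Delta\bar Y$ vanishes for $t\le2m$, and $\Delta c(t+3L\Pi)=\lambda\Delta c(t)$ for large $t$. So $\Delta c$ is a filter, and $\Delta c(t)=O(\gamma^t)$. Apply Lemma \ref{L3} with
\[
\hat q=\frac{\hat f}{1-\hat f},\qquad\hat p=\frac{(1-\sigma_0z)\,\widehat{\Delta c}}{(1-\sigma_0)\,z\,(1-\hat f)} .
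\]
Since $\hat u_1=r(1-\sigma)z/((1-z)(1-\sigma z))$, we obtain
\[
B=r(c+e)+f*(u_2+B),\qquad\text{where}\quad\hat e=\frac{\sigma_0-\sigma}{1-\sigma_0}\,\frac{\widehat{\Delta c}}{1-\sigma z} .
\]
This $e$ is independent of $r$, is zero if $\beta=\beta_0$, and satisfies $|e(t)|\le C\sqrt\kappa\,\gamma^t$ with $C$ independent of $\kappa$ and $\beta$. Fix $\kappa$ so small that (\ref{e}) holds. Now put
\[
Y=\theta+\frac{u_2+B}r,\qquad Z=\frac{u_3}r,\qquad b=\frac Br-1 .
\]
Then (\ref{b}) holds, $Y-b=(u_2+2)/r$, and the second line of (\ref{split}) is $\kappa'r^2$ times the cost in (\ref{obst}). So $(Y,Z)$ is the obstacle process with the constraint imposed at all times.

\emph{Step 5: the rectangles.} The following bounds are uniform in $r\in[1,2]$ and $\beta\ge1$. The plan whose only move takes $u_1$ to $r$ has zero slack, so $V_1^*$ is bounded. The shift argument of Lemma \ref{L1} gives $V_k^*\le V_1^*$, so all planned moves are bounded. Hence $\Delta Y$ is bounded, and so is $b$ by (\ref{b}). Once $Y(k-1)\ge\sup b$, the variables in (\ref{obst}) vanish from then on, and $Y$ stops within $m$ steps. Thus $Y$ is bounded. So is $Z$, since $0\le Z(t)\le Y(t+m-1)-\theta$.

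All applied and planned inputs are therefore bounded. For large $M'$, every optimal plan satisfies the constraints
\[
\U=[-3,3]\times[-2,M']\times[-M',M'],\qquad\Delta\U=[-M',M']^{n_u},
\]
with the last factor of $\U$ omitted if $n_u=2$. Imposing them does not change the closed loop, and completes the design.

\emph{Step 6: the limits.} By (\ref{b}), $b(t)\to\bar Y(\infty)$. Hence $(u_{\infty,2}+2)/r=Y(\infty)-\bar Y(\infty)$. Part (b) follows from $Y(\infty)\ge Y(t_i)=\bar Y(t_i)+X_i$. In (a), Step 2 gives $Y(\infty)=\bar Y(\infty)$. If $n_u=3$, summing Lemma \ref{L4} over all windows and using (\ref{dd}) gives
\[
Z(\infty)=\frac{\bar Y(\infty)-\theta}{m+1}+\frac{m-1}{(m+1)^2}\sum_{n\ge0}\big(3\lambda^n+e(t_{n\Pi}+L-1)-X_{n\Pi}\big).
\]
It remains to multiply by $r$ and use $r\theta=2-r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Write $T(x)=A_0+\sum_{l=1}^JA_l(x-\xi_l)_+$ on $[0,1]$, where $\xi_1=-1/2$ and $\xi_2,\dots,\xi_J\in(0,1)$ are the breakpoints. Let $\Pi=5J$ and, for $1\le l\le J$,
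\[
a_{J+l}=1,\qquad a_{4J-l}=\lambda A_l,\qquad g_0=A_0,\qquad g_{J+l}=-\xi_l .
\]
All other $a_j$ are zero. Call an index \emph{idle} if its residue modulo $\Pi$ is not among $0,J+1,\dots,2J$. At idle indices put $g_i=-1-2\lambda^{-1}\sum_j|a_j|$. Apply Proposition \ref{P} with $\beta_0$ equal to the given weight and with $\eta$ small.

For later use we follow (\ref{rec}) for arbitrary $\beta\ge1$. Each $O(\eta)$ below is a number independent of $\theta$, bounded by $C\eta$ uniformly in $n$ and $\beta$, and zero if $\beta=\beta_0$. Put $x_n=\lambda^{-n}X_{n\Pi}$. Suppose that $x_n\in[0,1]$ and that $|X_j|\le2\lambda_j$ for $j\le n\Pi$. We take the next $\Pi$ indices in order.

At an idle index the positive part in (\ref{rec}) vanishes, so $X_i=\eps_i\lambda_i$. At $i=n\Pi+J+l$, the sum in (\ref{rec}) involves the residues $l-l'$ and $2J+l+l'$, for $1\le l'\le J$. Only the term $X_{n\Pi}$ is not idle, so
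\[
\lambda^{-n}X_i=O(\eta)+\big(x_n-\xi_l+O(\eta)\big)_+ .
\]
For small $\eta$, the bound $|X_i|\le2\lambda_i$ persists in both cases. At $i=(n+1)\Pi$, the sum involves the idle residues $4J-l$ and the indices $n\Pi+J+l$. Thus $x_{n+1}=T_n(x_n)$, where
\begin{equation}\label{Tn}
T_n(x)=O(\eta)+\Big(A_0+O(\eta)+\sum_{l=1}^JA_l\big(x-\xi_l+O(\eta)\big)_+\Big)_+ .
\end{equation}
The induction continues as long as $T_n$ maps $[0,1]$ into itself.

For $\beta=\beta_0$ we have $T_n=T$, so $x_n=T^n(\theta)$ for all $n$. Proposition \ref{P}(a) gives the formula, after the term $n=0$ is absorbed into $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Choose an integer $s\ge400$ with $\alpha_0:=\log40/\log(s/2)<\alpha$. Use the preceding construction with $\beta_0=1$, $\lambda=1/40$ and $T(x)=\frac14+\dist(sx,\mathbb Z)$. Take $\eta$ so small that every map (\ref{Tn}) sends $[0,1]$ into itself and has slopes $\pm s$ there, with breakpoints more than $1/(4s)$ apart. Then every interval $I\subset[0,1]$ satisfies
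\begin{equation}\label{expand}
|T_n(I)|\ge\min\{s|I|/2,\ 1/8\}.
\end{equation}
Fix $\beta\ge1$. By Proposition \ref{P}(a), it suffices to show that $W(\theta)=\sum_{n\ge0}\lambda^nx_n(\theta)$ is $\alpha$-H\"older at no point of $[0,1]$.

Let $I\subset[0,1]$ be a closed interval with $0<|I|<1/10$. By (\ref{expand}), there is a first $N\ge1$ with $|x_N(I)|\ge1/10$, and $(s/2)^{N-1}|I|<1$. Choose a closed interval $I'\subset I$ with $|x_N(I')|=1/10$. Again by (\ref{expand}), $|x_n(I')|\le(2/s)^{N-n}/10$ for $n<N$. Since $2/(s\lambda)\le1/5$,
\[
\max_IW-\min_IW\ge\lambda^N\Big(\frac1{10}-\frac1{10}\sum_{j\ge1}5^{-j}-\sum_{j\ge1}\lambda^j\Big)\ge\frac{\lambda^N}{25}\ge\frac{|I|^{\alpha_0}}{1000} .
\]
Letting $I$ shrink to any given point proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Choose $a\ge16$ with $(2a)^\alpha>2$. Apply Proposition \ref{P} with $n_u=2$, $\beta_0=\beta$, $\lambda=1/2$, $\Pi=1$, $a_1=a$ and $g_i=0$. Then $X_i=a^i\theta$, and part (a) gives $u_{\infty,2}(2)=-2$.

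Let $\theta=(2a)^{-n}$ and $r_n=2/(1+\theta)$. We have $X_j\le2^{-j}$ for $j\le n$, and $X_{n+1}=a2^{-n}$. Part (b) gives
\[
u_{\infty,2}(r_n)-u_{\infty,2}(2)\ge(a-15)2^{-n}\ge2^{-n},
\]
whereas $0<2-r_n\le2(2a)^{-n}$. The H\"older quotients tend to infinity.
\end{proof}

\section{Appendix}

We prove Lemma \ref{L3}. Define a matrix filter $K$ by
\[
\hat K(z)=\begin{bmatrix}
\kappa&0&0\\
\kappa'\hat p&\kappa'(1+\hat q)&-\kappa'z^{m-1}\\
-\kappa'z^{1-m}\hat p&-\kappa'z^{1-m}\hat q&2\kappa'
\end{bmatrix},
\]
deleting the last row and column if $n_u=2$. Its constant coefficient $K_0$ is diagonal. On $|z|=1$ put $\Phi=\hat K+\hat K^{\mathsf H}-K_0$, where $\mathsf H$ denotes the conjugate transpose. The block of $\Phi$ for the inputs $2$ and $3$ is $\kappa'$ times
\[
\begin{bmatrix}
1+2\operatorname{Re}\hat q&-z^{m-1}(1+\overline{\hat q})\\
-z^{1-m}(1+\hat q)&2
\end{bmatrix}.
\]
The first entry of this matrix is at least $1/3$, and its determinant is $1+2\operatorname{Re}\hat q-|\hat q|^2\ge2/9$. So it is uniformly positive definite. Taking the Schur complement of $\Phi_{11}=\kappa$ changes the block by $O(\kappa'^2/\kappa)$. Hence $\Phi$ is positive definite on the circle for small $\kappa'$. Choose $\rho>0$ so that $\Phi-\rho I$ is also positive definite there.

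We use the spectral factorization theorem (see Baggio and Ferrante, 2016). A real rational matrix that is finite, Hermitian and positive definite on the unit circle equals $\hat h^{\mathsf H}\hat h$ there, for a square real rational $\hat h$ with no pole in $|z|\le1$. Apply it to $\Phi-\rho I$, and take a realization $h_j=\Psi'F^jD_d$, $j\ge0$, with $F$ stable. Let $\Psi$ be $\Psi'$ with a zero row added on top.

The first output and the slack contribute $\sum_t(u_1(t)-w_1)^2+\beta(w_1-r)^2$ to (\ref{cost}). The remaining terms are the sum over $t\ge k$ of $\|(h*\Delta u)(t)\|^2+\rho\|\Delta u(t)\|^2$. Extending this sum to all $t$ adds a term independent of the plan. By Parseval's identity, the extended sum is
\[
\sum_t\Big[\Delta u(t)^TK_0\Delta u(t)+2\sum_{j\ge1}\Delta u(t)^TK_j\Delta u(t-j)\Big].
\]
Only the summands with $k\le t<k+m$ depend on the plan. Each equals $\kappa\Delta u_1(t)^2$ plus $\kappa'$ times
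\[
\Delta u_2(t)^2+2\Delta u_2(t)\big(\Delta B(t)-\Delta u_3(t-m+1)\big)+2\Delta u_3(t)^2-2\Delta u_3(t)\Delta B(t+m-1).
\]
The values of $\Delta B$ here are determined by the past, as is $\Delta u_3(t-m+1)$ for $t<k+m-1$. Completing the squares gives (\ref{split}).\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alvarez, L.A., de Bernardini, D.F., Gallesco, C. (2024). Convergence and stability analysis of the extended infinite horizon model predictive control. arXiv preprint, November 2024.

Baggio, G., Ferrante, A. (2016). On the factorization of rational discrete-time spectral densities. \emph{IEEE Trans. Automat. Control} 61, 969--981.

Bemporad, A., Morari, M., Dua, V., Pistikopoulos, E.N. (2002). The explicit linear quadratic regulator for constrained systems. \emph{Automatica} 38, 3--20.

Fromion, V., Safonov, M.G. (2004). Popov--Zames--Falb multipliers and continuity of the input/output map. \emph{IFAC Symposium on Nonlinear Control Systems}.

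Gonz\'alez, A.H., Odloak, D. (2009). A stable MPC with zone control. \emph{J. Process Control} 19, 110--122.

Hempel, A.B., Goulart, P.J., Lygeros, J. (2015). Inverse parametric optimization with an application to hybrid system control. \emph{IEEE Trans. Automat. Control} 60, 1064--1069.

Hoffman, A.J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.

K\"ohler, J., M\"uller, M.A., Allg\"ower, F. (2020). A nonlinear tracking model predictive control scheme for dynamic target signals. \emph{Automatica} 118, 109030.

Krupa, P., K\"ohler, J., Ferramosca, A., Alvarado, I., Zeilinger, M.N., Alamo, T., Limon, D. (2024). Model predictive control for tracking using artificial references: fundamentals, recent results and practical implementation. arXiv:2406.06157.

Limon, D., Alvarado, I., Alamo, T., Camacho, E.F. (2008). MPC for tracking piecewise constant references for constrained linear systems. \emph{Automatica} 44, 2382--2387.

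L\"ofberg, J. (2026). The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

Odloak, D. (2004). Extended robust model predictive control. \emph{AIChE J.} 50, 1824--1836.

Rawlings, J.B., Muske, K.R. (1993). The stability of constrained receding horizon control. \emph{IEEE Trans. Automat. Control} 38, 1512--1516.

Takagi, T. (1903). A simple example of the continuous function without derivative. \emph{Proc. Phys.-Math. Soc. Japan} 1, 176--177.

Yamaguti, M., Hata, M. (1983). Weierstrass's function and chaos. \emph{Hokkaido Math. J.} 12, 333--342.

Zygmund, A. (1959). \emph{Trigonometric Series}, Vol.~I, 2nd ed. Cambridge University Press.

\endgroup
\end{document}
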